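\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Apen}{A_{\mathrm{pen}}}

\title{Model-Free Exact Metropolis Sampling with Noisy Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct acceptance rules that satisfy detailed balance exactly when energy
differences are observed through unbounded symmetric noise of unknown law. They
are based on a reflection argument from risk-sensitive reinforcement learning,
in which a logistic weight makes an unknown variance cancel. This settles the
unknown-variance problem left open by Ceperley and Dewing in their 1999 paper on
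the penalty method. For Gaussian noise there is no nonzero solution with a fixed
sample size, and no sequential one without a bound on the standard
deviation~$s$. Given any bound $S\ge\max\{1,s\}$, a solution exists, and the
optimal expected number of samples is of order $1+s^2+S/\sqrt{1+\log(S/s)}$. If
only symmetry and a sub-exponential scale~$S$ are known, the optimal order is
$s^2+S$. We also match the acceptance probability of the known-variance penalty
method with asymptotically the same number of samples.
\end{abstract}

%%%%%%%% INTRODUCTION
\section{Introduction}\label{sec:introduction}

Many Markov chain Monte Carlo simulations cannot evaluate the energy that they
sample from. The energy may be the output of a quantum Monte Carlo calculation,
a sum over a large data set, or the mean performance of a stochastic simulator.
Putting an estimate into the Metropolis rule changes the stationary
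distribution, and running the chain for longer does not remove this error.

There are several remedies. Sequential tests and corrected noise distributions
make the error small \citep{korattikara2014,seita2018}. Recently,
\citet{chen2026} obtained error~$\delta$ from batches of size
$O(1+S^2\log(1/\delta))$ under sub-Gaussian noise of scale~$S$. Pseudo-marginal
chains are exact, but they need a nonnegative unbiased estimator of the density
\citep{andrieu2009}, which in general cannot be built from unbiased estimates of
its logarithm \citep{jacob2015}. Bernoulli factories and Poisson minibatches are
exact when the estimates obey known almost-sure bounds
\citep{goncalves2017,zhang2020}. For unbounded noise, the standard exact method
is the \emph{penalty method} of \citet{ceperley1999}.

To describe it, let $\mu$ be the logarithm of the Hastings ratio of a proposed
move. We observe independent samples $X_i=\mu+\eps_i$, whose noise has a
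symmetric law~$P$ with variance~$s^2$. The reverse move produces samples
distributed as~$-X_i$. If $A(\mu,P)$ is the overall probability of accepting,
detailed balance reads
\begin{equation}\label{eq:balance}
  A(\mu,P)=e^{\mu}A(-\mu,P).
\end{equation}
For Gaussian noise, the penalty method solves \eqref{eq:balance} by averaging
$n$ samples and accepting with probability
\begin{equation}\label{eq:penalty}
  \min\Bigl\{1,\exp\Bigl(\bar X-\frac{s^2}{2n}\Bigr)\Bigr\}.
\end{equation}
The difficulty is that $s^2$ is unknown and changes from move to move.

We address the resulting problem: solve \eqref{eq:balance} without knowing the
noise. \citet[Section~IV, Eq.~(28)]{ceperley1999} posed it for Gaussian noise.
They gave an approximate solution and reported that they had not found an exact
one. \citet{ball2003} treated more general known error laws. They identified the
need to know the law as their main limitation, and asked whether it could be
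estimated instead. \citet{nicholls2012} analyzed the error made by estimating
the variance in~\eqref{eq:penalty}. They also noted that the ``universal rule''
of \citet{ball2003} does without the variance for symmetric errors of compact
support, but has no exact version for Gaussian errors. The sequential rules of
\citet{ball2018} again assume a known variance.

Our starting point is a result from reinforcement learning. The exponent in
\eqref{eq:penalty} has mean $\mu+\beta s^2/2$ with $\beta=-1/n$, which is a
Gaussian free energy. \citet{deletang2021} showed how to learn this quantity
without estimating the variance. They weight samples by a rescaling of the
sigmoid
\begin{equation}\label{eq:sigmoid}
  \sigma(z)=\frac{1}{1+e^{-z}}=\frac{e^{z/2}}{2\cosh(z/2)},
\end{equation}
and pair each point with its mirror image. The odds
$\sigma(z)/\sigma(-z)=e^z$ then cancel the asymmetry of the density, whatever
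the variance. We use this cancellation between logistic odds and a reflection to
remove the entire noise law from the acceptance probability.

\paragraph{Contributions.}
We give a sequential rule that accepts with probability exactly $\sigma(\mu)$,
the acceptance function of \citet{barker1965}. It needs only an upper bound
$S\ge1$ on the scale of the noise. Its expected number of samples is of order
\begin{equation}\label{eq:rates}
  1+s^2+\frac{S}{\sqrt{1+\log(S/s)}}
  \qquad\text{and}\qquad s^2+S
\end{equation}
for Gaussian noise and for general symmetric sub-exponential noise respectively
(Theorem~\ref{thm:main}). Thus a loose bound enters at most linearly. Both
orders are optimal among all solutions of \eqref{eq:balance}
(Theorem~\ref{thm:lower}). The random sample size, the bound, the exponential
tails and the symmetry are each necessary (Theorems~\ref{thm:impossible}
and~\ref{thm:symmetry}). Finally, $(1+o(1))n$ samples suffice to accept every
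move at least as often as \eqref{eq:penalty} does with the true variance
(Theorems~\ref{thm:dominate} and~\ref{thm:emulate}). To our knowledge, no exact
rule was previously known even for Gaussian noise whose variance ranges over a
known interval.

\section{Analysis of the Acceptance Rule}\label{sec:analysis}

A \emph{rule} reads $X_1,X_2,\dots$ in order, may use independent randomness,
and accepts or rejects at a stopping time $N\ge1$. It is \emph{exact} on a class
of noise laws if it stops almost surely and satisfies \eqref{eq:balance}, for
every $\mu\in\reals$ and every $P$ in the class. We write $\cN(a,v)$ for the
Gaussian with mean $a$ and variance~$v$, and $C$ for absolute constants. For
$S\ge1$ consider
\[
  \cG_S=\{\cN(0,s^2):0<s\le S\},\qquad
  \cS_S=\{P\text{ symmetric}:\E\,e^{\eps/S}\le e\}.
\]
Clearly $\cG_S\subset\cS_S$. Symmetry gives
$\E\,e^{\eps/S}=\E\cosh(\eps/S)\ge1+s^2/(2S^2)$, so $\cS_S$ grows with~$S$ and
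its members have $s\le2S$. On $\cG_S$ we put $\Lambda=1+\log(S/s)$.

A \emph{$p$-coin} is a random bit that shows heads with probability~$p$. We use
the linear Bernoulli factory of \citet[Theorem~1]{huber2016} in the following
form.
\begin{itemize}
\item[(H)] Let $\kappa>0$ be known, and let $p$ be unknown with
$\kappa p\le\frac12$. Then a $\kappa p$-coin can be generated from independent
$p$-coins, using at most $19\max\{1,\kappa\}$ of them on average.
\end{itemize}
For $\kappa\le1$ this is trivial.

The rule works with \emph{batches} of $m\ge m_0$ fresh samples. A batch has mean
$\bar X=\mu+\bar\eps$ and unbiased sample variance~$V$, and we trust it only if
$V\le v_m$. The parameters are
\begin{align*}
  \text{for }\cS_S:\quad & m_0=\lceil8S\rceil, && v_m=m/4;\\
  \text{for }\cG_S:\quad & m_0=2, && v_m=
  \begin{cases}
    e^{-1}\min\bigl\{2m,\;S^2\exp\bigl(-\frac{S^2}{m(m-1)}\bigr)\bigr\}
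      &\text{if }2m<S^2,\\
    \infty&\text{otherwise.}
  \end{cases}
\end{align*}
Define the \emph{window}
\[
  \varphi(u)=\Pr\bigl(|\bar\eps-u|\le1,\;V\le v_m\bigr).
\]
We know neither $\varphi$ nor~$\mu$. Nevertheless, for any given $t$ one batch
yields a $\varphi(t-\mu)$-coin: check whether $|\bar X-t|\le1$ and $V\le v_m$.

A \emph{trial} of size $m$ consists of three steps.
\begin{enumerate}
\item Let $Y$ be the mean of a batch. Draw $T$ from the density
$\frac12e^{-|t-Y|}$, and put $D=|T-Y|$.
\item Using (H), flip two independent $\kappa p$-coins, where
\[
  \kappa=\tfrac12e^{3D/4-4},\qquad p=\varphi(Y-\mu)\,\varphi(T-\mu).
\]
Flip a third coin with the known bias $e^{-D/2}\cosh(T/2)/\cosh(Y/2)$. If any of
the three shows tails, the trial \emph{fails}.
\item Otherwise accept with probability $\sigma(T)$ and reject with probability
$\sigma(-T)$.
\end{enumerate}
The rule runs independent trials of sizes
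\begin{equation}\label{eq:schedule}
  m_j=\lceil m_0\gamma^j\rceil\quad(j=0,1,\dots),
  \qquad\gamma=1+\frac{p_0}{2},\qquad p_0=2^{-9}e^{-8},
\end{equation}
and stops at the first one that does not fail.

The first lemma separates validity from efficiency. The window decays
exponentially for every admissible batch size, and it is large near the origin
once the batch size reaches
\[
  m_*=\max\{m_0,16s^2\}\ \text{ on }\cS_S,\qquad
  m_*=\max\bigl\{2,\,16s^2,\,1+2S/\sqrt\Lambda\bigr\}\ \text{ on }\cG_S.
\]
The rule does not need to know $m_*$.

\begin{lemma}\label{lem:window}
For either class, every $P$ in it and every $m\ge m_0$, the window is even and
$\varphi(u)\le e^{2-|u|}$. If $m\ge m_*$, then moreover
$\Pr(|\bar\eps|\le\frac12,\,V\le v_m)\ge\frac12$.
\end{lemma}

\begin{proof}
Negating all the $\eps_i$ preserves their joint law, negates $\bar\eps$ and
leaves $V$ unchanged. Hence $\varphi$ is even. The decay follows by taking
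$y=|u|-1$ in the bound
\begin{equation}\label{eq:tail}
  \Pr(\bar\eps\ge y,\;V\le v_m)\le e^{1-y}\qquad(y\in\reals),
\end{equation}
which we now prove. It is trivial for $y\le1$.

Consider $\cS_S$, and first let $1\le y\le m/4$. We have
$\sum\eps_i^2=(m-1)V+m\bar\eps^2$. On the event in \eqref{eq:tail} this gives
\[
  \frac{(\sum\eps_i)^2}{\sum\eps_i^2}
  \ge\frac{m\bar\eps^2}{m/4+\bar\eps^2}
  \ge\frac{my^2}{m/4+y^2}\ge2y,
\]
where the last step uses $m/4\le my/4$ and $y^2\le my/4$. As in
\citet{efron1969}, condition on the~$|\eps_i|$. The signs are then independent
and fair, so Hoeffding's inequality bounds the probability by~$e^{-y}$. Next let
$y\ge m/4$, so that $y\ge2S$. Markov's inequality gives
$\Pr(\bar\eps\ge y)\le e^{m-my/S}\le e^{-my/(2S)}\le e^{-4y}$.

Consider $\cG_S$. Here $\bar\eps$ and $V$ are independent, and by Markov's
inequality it suffices to show
\begin{equation}\label{eq:mgf}
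  \E[e^{\bar\eps};\,V\le v_m]=e^{s^2/(2m)}\Pr(V\le v_m)\le e.
\end{equation}
This is clear if $s^2\le2m$. Otherwise $w:=ev_m\le2m<s^2\le S^2$. The Chernoff
bound $\Pr(\chi^2_k\le kz)\le(ez)^{k/2}$ shows that the logarithm of the left
side of \eqref{eq:mgf} is at most $h(s^2)$, where
\[
  h(t)=\frac{t}{2m}+\frac{m-1}{2}\log\frac wt.
\]
The function $h$ is convex, and the definition of $v_m$ gives $h(w)\le1$ and
$h(S^2)\le0$. Thus $h(s^2)\le1$.

Finally, let $m\ge m_*$. Chebyshev's inequality gives
$\Pr(|\bar\eps|>\frac12)\le4s^2/m\le\frac14$. Since $\E V=s^2$, Markov's
inequality finishes the proof once we know that $v_m\ge4s^2$. This is immediate
on $\cS_S$, and on $\cG_S$ when $v_m=\infty$. In the remaining case
$S^2>2m\ge32s^2$. Then $2m\ge4es^2$, and $L:=\log(S^2/s^2)>\log32$, so that
\[
  \frac{S^2}{m(m-1)}\le\frac\Lambda4=\frac14+\frac L8\le L-\log(4e).
\]
Both terms in the minimum defining $v_m$ are therefore at least $4es^2$.
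\end{proof}

The second lemma contains the reflection argument. It shows that every trial has
the correct odds, even when its batches are much too small to estimate~$\mu$.

\begin{lemma}\label{lem:trial}
A trial of size $m\ge m_0$ is well defined, uses at most $80m$ samples on
average, and satisfies
\[
  \Pr(\text{the trial accepts})=e^\mu\Pr(\text{the trial rejects}).
\]
If $m\ge m_*$, it fails with probability at most $1-p_0$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:window} and the triangle inequality give
$p\le e^{4-|Y-\mu|-|T-\mu|}\le e^{4-D}$. Hence $\kappa p\le\frac12$ for all
values of $Y$, $T$ and~$\mu$, and (H) applies. The bias of the third coin is at
most one because $\log\cosh(t/2)$ is $\frac12$-Lipschitz.

Each $p$-coin takes two batches. The variable $D$ is standard exponential, so
$\E\kappa=2e^{-4}$. The expected number of batches is therefore at most
$1+2\cdot2\cdot19\,(1+2e^{-4})\le80$. This is why the amplification is split
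between two coins: a single factor $\kappa^2$ would have infinite mean.

Given $Y=y$, put $d=|t-y|$. The trial reaches step~3 with $T=t$ with
sub-probability density
\begin{equation}\label{eq:factor}
  \frac{e^{-d}}2\,(\kappa p)^2\,e^{-d/2}\frac{\cosh(t/2)}{\cosh(y/2)}
  =\frac{e^{-8}}{8}\cdot\frac{\varphi(y-\mu)^2}{\cosh(y/2)}
   \cdot\cosh(t/2)\,\varphi(t-\mu)^2.
\end{equation}
The right side is a function of $y$ times a function of~$t$. By
\eqref{eq:sigmoid}, $2\cosh(t/2)\,\sigma(\pm t)=e^{\pm t/2}$. Up to a common
factor, the probabilities of accepting~($+$) and rejecting~($-$) are thus
\[
  \int e^{\pm t/2}\varphi(t-\mu)^2\,dt
  =e^{\pm\mu/2}\int e^{\pm u/2}\varphi(u)^2\,du.
\]
The last integral is finite. Since $\varphi$ is even, the reflection
$u\mapsto-u$ shows that it is the same for both signs. This gives the
odds~$e^\mu$.

If $m\ge m_*$, Lemma~\ref{lem:window} gives $\varphi\ge\frac12$ on
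$[-\frac12,\frac12]$ and $\Pr(|Y-\mu|\le\frac12)\ge\frac12$. When both $y$ and
$t$ are within $\frac12$ of~$\mu$, the ratio of hyperbolic cosines is at least
$e^{-1/2}>\frac12$, so \eqref{eq:factor} is at least $2^{-8}e^{-8}$. Integrating
over this region gives at least~$p_0$.
\end{proof}

\begin{theorem}\label{thm:main}
For either class, every $P$ in it and every $\mu\in\reals$, the rule stops
almost surely and accepts with probability $\sigma(\mu)$. In particular it is
exact. Moreover,
\[
  \E N\le C\Bigl(1+s^2+\frac S{\sqrt\Lambda}\Bigr)\ \text{ on }\cG_S,
  \qquad \E N\le C(s^2+S)\ \text{ on }\cS_S.
\]
\end{theorem}

\begin{proof}
Let $J$ be the first index with $m_0\gamma^J\ge m_*$, so that
$m_0\gamma^J\le\gamma m_*$. By Lemma~\ref{lem:trial}, trial $J+i$ is reached
with probability at most $(1-p_0)^i$. We have $m_j\le2m_0\gamma^j$ and
$\gamma(1-p_0)\le1-p_0/2$. Therefore
\[
  \E N\le160\,m_0\Bigl(\sum_{j<J}\gamma^j
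     +\gamma^J\sum_{i\ge0}(1-p_0/2)^i\Bigr)
  \le\frac{640\gamma}{p_0}\,m_*.
\]
This proves the bounds and almost sure termination. Every trial has
odds~$e^\mu$, so $A=e^\mu(1-A)$, that is, $A=\sigma(\mu)$.
\end{proof}

\section{Optimality of the Acceptance Rule}\label{sec:optimality}

\paragraph{Number of samples.}
A rule can always save samples by rejecting more often. We therefore measure the
number of samples per accepted move,
\[
  R(\mu,P)=\E N/A(\mu,P)\in[1,\infty].
\]
For $|\mu|\le1$ the rule of Theorem~\ref{thm:main} has $R\le(1+e)\,\E N$. The
next theorem shows that both orders in \eqref{eq:rates} are optimal, at every
Gaussian noise law in~$\cG_S$. It plays the role that the batch-size bound of
\citet{zhang2020} plays for bounded minibatch noise.

\begin{theorem}\label{thm:lower}
Let $|\mu|\le1$. If a rule is exact on $\cG_S$, then
\[
  R(\mu,P)\ge\max\Bigl\{1,\;\frac{s^2}{13},\;\frac{S}{3\sqrt\Lambda}\Bigr\}
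  \qquad\text{for every }P\in\cG_S.
\]
If it is exact on $\cS_S$, then in addition $R(\mu,P)\ge S/4$ for every
$P\in\cS_S$.
\end{theorem}

\begin{proof}
Write $A$ and $R$ for the values at $(\mu,P)$. We may assume $R<\infty$. Let
$(\mu',P')$ be another instance with acceptance probability~$A'$, and suppose
that the Kullback--Leibler divergence $K$ of the law of $\mu+\eps$ from that of
$\mu'+\eps'$ is finite. We use the standard change-of-measure argument
\citep[see, e.g.,][]{kaufmann2016}. By Wald's identity, the log-likelihood ratio
at time $N$ has mean $K\,\E N$. The data-processing inequality then gives
\[
  K\,\E N\ge A\log\frac A{A'}+(1-A)\log\frac{1-A}{1-A'}
  \ge A\log\frac A{A'}-A+A'.
\]
Equivalently,
\begin{equation}\label{eq:change}
  KR\ge\psi(A'/A),\qquad\psi(x)=x-1-\log x.
\end{equation}
If $\mu'=-M$, detailed balance forces $A'\le e^{-M}$. Since $N\ge1$, we also
have $1+\log(1/A)\le1/A\le R$. Hence $\psi(A'/A)\ge M-R$, and
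\begin{equation}\label{eq:far}
  R\ge\frac M{1+K}.
\end{equation}

Let $P\in\cG_S$. First take $P'=P$ and $\mu'=\pm2$, so that $K\le9/(2s^2)$. The
two values of $A'$ have ratio~$e^2$, so one of them satisfies
$|\log(A'/A)|\ge1$. For that one $\psi(A'/A)\ge1/e$, and \eqref{eq:change} gives
$R\ge2s^2/(9e)\ge s^2/13$.

Next take $P'=\cN(0,S^2)$ and $M=S\sqrt\Lambda\ge1$. Then
\[
  K=\log\frac Ss+\frac{s^2+(M+\mu)^2}{2S^2}-\frac12
  \le\Lambda-1+\frac{4M^2}{2S^2}=3\Lambda-1,
\]
and \eqref{eq:far} gives $R\ge S/(3\sqrt\Lambda)$.

Finally, let $P\in\cS_S$. Let $\eps'$ equal $\eps+S$, $\eps-S$ or $0$, chosen
independently of $\eps$ with probabilities $\frac14,\frac14,\frac12$. Its law is
symmetric and $\E\,e^{\eps'/S}\le\frac12+\frac e2\cosh1<e$, so $P'\in\cS_S$.
With $\mu'=\mu-S$, the law of $\mu'+\eps'$ is at least $\frac14$ times that of
$\mu+\eps$, whence $K\le\log4$. Now \eqref{eq:far} gives
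$(1+\log4)R\ge S-1\ge S-R$, so $R\ge S/4$.
\end{proof}

\paragraph{Stopping and tail bounds.}
Part~(b) below answers the question of \citet{ceperley1999} in its original
fixed-sample form: the only solution is zero, even if the variance is known to
lie in an arbitrarily short interval. The contrast with Theorem~\ref{thm:main}
resembles the one between \citet{dantzig1940} and \citet{stein1945} for tests
whose power does not depend on the variance. Part~(c) extends to sequential
rules a tail restriction observed by \citet{ball2003} for a single estimate.
\citet{chen2026} prove a related restriction for approximate sampling.

\begin{theorem}\label{thm:impossible}
In each of the following cases $A(\mu,P)=0$ for all $\mu$ and all $P$ in the
class.
\begin{enumerate}
\item[(a)] The class consists of all centered Gaussians, and the rule is exact
on it.
\item[(b)] The class is the same, $N$ is bounded by a constant, and
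\eqref{eq:balance} holds for $(\mu,s)$ in some nonempty open set.
\item[(c)] The rule is exact on the class of symmetric laws with
$\Pr(\eps>y)\le\Psi(y)$ for all $y\ge0$. Here
$\Psi:[0,\infty)\to(0,\frac12]$ is nonincreasing and
$\limsup_{y\to\infty}y^{-1}\log\Psi(y)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that an exact rule has $A(\mu,P)>0$. Then there are $n$, $B$ and $a>0$
such that, with probability~$a$, it accepts at time $n$ with all $n$ samples in
$I=[\mu-B,\mu+B]$. Let $(-M,P')$ be an instance in the class whose sample law is
at least $\theta$ times the original one on~$I$. Then
\begin{equation}\label{eq:poly}
  a\theta^n\le A(-M,P')\le e^{-M}.
\end{equation}

For (a), take $P'=\cN(0,M^2)$. For large $M$ we may take $\theta=c/M$ with $c>0$
independent of~$M$, which contradicts \eqref{eq:poly}.

For (b), $A(\mu,\cN(0,s^2))$ is the integral of a bounded function on a fixed
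$\reals^n$ against a Gaussian density. It is therefore real-analytic in
$(\mu,s)\in\reals\times(0,\infty)$. So \eqref{eq:balance} extends from the open
set to all $(\mu,s)$, and (a) applies.

For (c), let $y>2B$. Restrict $P$ to $[-B,B]$, shift it by $y-B$ and multiply it
by~$\Psi(y)$. Add the mirror image of this measure, and put the remaining mass
at zero. The resulting law $P'$ gives $(u,\infty)$ mass at most
$\Psi(y)\le\Psi(u)$ when $0\le u<y$, and no mass when $u\ge y$. Hence $P'$ is in
the class. With $M=y-B-\mu$ and $\theta=\Psi(y)$, inequality \eqref{eq:poly}
yields $\limsup y^{-1}\log\Psi(y)\le-1/n$, a contradiction.
\end{proof}

Conversely, suppose that the limit superior in (c) is negative. Since
\[
  \E\cosh(\eps/S)\le1+\frac2S\int_0^\infty\sinh(y/S)\,\Psi(y)\,dy,
\]
the class is contained in $\cS_S$ for large~$S$, and Theorem~\ref{thm:main}
applies. \emph{A tail bound on symmetric noise therefore admits a nonzero exact
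rule if and only if it decays at least exponentially.}

\paragraph{Symmetry.}
If $P$ is not symmetric, the right side of \eqref{eq:balance} must be evaluated
at the mirror image of~$P$. With this reading, exactness has infinite expected
cost, even when the actual noise is Gaussian.

\begin{theorem}\label{thm:symmetry}
If a rule is exact on the class of all centered laws with
$\E\,e^{\pm\eps/S}\le e$, then $R(0,P)=\infty$ for every $P\in\cG_S$.
\end{theorem}

\begin{proof}
Suppose that $R=R(0,P)<\infty$, put $A=A(0,P)$, and fix $M>0$. Replace each
sample by $M$ independently with probability~$\theta$. The new samples have mean
$\theta M$. Their noise law is in the class for small~$\theta$, because
$e^{s^2/(2S^2)}<e$. Let $A_+$ be their acceptance probability, and define $A_-$
in the same way with~$-M$. The decision can change only if one of the $N$
samples of the original run is replaced, so $|A_\pm-A|\le\theta\,\E N$. Hence
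\[
  e^{\theta M}=\frac{A_+}{A_-}\le\frac{1+\theta R}{1-\theta R}.
\]
Letting $\theta\to0$ gives $M\le2R$, which is false for large~$M$.
\end{proof}

\section{Additional Properties}\label{sec:properties}

We now compare directly with the penalty method. Its acceptance probability is
$\Apen(\mu,s^2/n)$, where
\[
  \Apen(\mu,v)=\E\min\{1,e^{\mu+W}\},\qquad W\sim\cN(-v/2,v).
\]

\paragraph{Balanced noise.}
Call $W$ \emph{balanced} if $\E f(-W)=\E[e^Wf(W)]$ for all measurable $f\ge0$.
This is the fluctuation relation of \citet{crooks1999}. It holds whenever the
law of $W$ is $e^{-w/2}$ times a symmetric measure, and it is preserved by
independent sums. Taking $f(w)=\min\{1,e^{\mu-w}\}$ gives
\begin{equation}\label{eq:balanced}
  \E\min\{1,e^{\mu+W}\}=\E\min\{e^W,e^\mu\}=e^\mu\,\E\min\{1,e^{-\mu+W}\}.
\end{equation}
So the ordinary Metropolis rule is exact under balanced noise, a special case of
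the randomized algorithms of \citet{nicholls2012}. In these terms, the identity
of \citet{deletang2021} at $\beta=1$ says that a Gaussian sample minus its free
energy is balanced, and that weighting it by $\sigma(w)$ makes it symmetric. In
the other direction, \eqref{eq:sigmoid} shows that weighting \emph{any}
symmetric law by $\sigma(-w)$ makes it balanced.

\paragraph{Producing the penalty by selection.}
Theorem~\ref{thm:main} lets us apply this weight without knowing the center of
the noise. A single sigmoid would discard half of the data. We therefore use the
generalized Barker weights of \citet{agrawal2023}, which have the same odds and
discard less.

\begin{theorem}\label{thm:dominate}
For every $n\ge1$ there is a rule that is exact on $\cS_S$ and satisfies
\[
  \E N\le n+C\bigl(\sqrt{nS}+S\bigr)
\]
for all $\mu$ and all $P\in\cS_S$. For all $\mu$ and all $P\in\cG_S$, it has
$A(\mu,P)\ge\Apen(\mu,s^2/n)$.
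\end{theorem}

\begin{proof}
Put $k=\lceil S\rceil$, $\ell=\lceil n/k\rceil$ and $r=\lceil\sqrt\ell\,\rceil$.
Let $T$ be the mean of $\ell$ fresh samples, and write $y=(T-\mu)/k$. Given~$T$,
further samples $(X_i-T)/k$ have center $-y$ and a noise law in~$\cS_1$.
Theorem~\ref{thm:main} turns them into $\sigma(-y)$-coins, each at an expected
cost of at most an absolute constant~$C_0$.

Use these coins to run a walk on $\{0,\dots,r+1\}$. It starts at~$r$, moves up
on heads and down on tails, and stops at either endpoint. Keep $T$ if the walk
ends at $r+1$, and discard it otherwise. Repeat until $k$ means have been kept.
Let $Z$ be their average, and accept with probability $\min\{1,e^Z\}$.

\emph{Exactness.} Put $x=e^{-y}$ and $\Sigma=1+x+\dots+x^r$. By the gambler's
ruin formula, $T$ is kept with probability
\[
  1-\frac1\Sigma=e^{-y/2}g(y),\qquad
  g(y)=\frac{\sinh(ry/2)}{\sinh((r+1)y/2)},
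\]
where $g(0)=r/(r+1)$. Before selection $y$ is symmetric, and $g$ is even. The
kept values $y_1,\dots,y_k$ are therefore independent and balanced, with a law
that does not depend on~$\mu$. Since $Z=\mu+\sum_jy_j$, exactness follows
from~\eqref{eq:balanced}.

\emph{Cost.} The walk has drift $(x-1)/(x+1)$ and expected total displacement
$1-(r+1)/\Sigma$. Its expected length is thus
\[
  \frac{1+x}{\Sigma}\sum_{j=1}^r(1+x+\dots+x^{j-1})\le2r,
\]
and the formula also gives the correct value $r$ at $x=1$.

Let $q=\E[1/\Sigma]$ be the probability of discarding. As
$1/\Sigma\le\sigma(y)$ and $y$ is symmetric, $q\le\frac12$. We also have
$1/\Sigma\le1/(r+1)+\max\{y,0\}$. This is clear for $y\le0$, and for $y>0$ it
follows from $1/\Sigma=1-x+x^{r+1}/\Sigma$. Since
$\E y^2=s^2/(k^2\ell)\le4/\ell$, we get $q\le2/\sqrt\ell$. Each kept mean
therefore takes on average
\[
  \frac1{1-q}\le1+2q\le\min\Bigl\{2,\,1+\frac4{\sqrt\ell}\Bigr\}
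\]
attempts. Wald's identity gives $\E N\le k\ell+4k\sqrt\ell+4C_0kr$. The stated
bound follows from $k\ell\le n+k$, $r\le2\sqrt\ell$ and $k\le2S$.

\emph{Acceptance probability.} We use a convex-order comparison, as in
\citet{andrieu2016}. If $W$ is balanced and $|W|=a$ is given, then $W=\pm a$
with probabilities $\sigma(\mp a)$, so $e^W$ has conditional mean one. For
$c>0$, the conditional mean of $\min\{1,ce^W\}$ is thus the height at $z=1$ of
the chord of $z\mapsto\min\{1,cz\}$ over $[e^{-a},e^a]$. By concavity, it is
nonincreasing in~$a$.

Let the noise be Gaussian and put $\tau=s^2/(k^2\ell)$. The density of $y_j$ is
proportional to $g$ times the density of the balanced variable
$y_j^\circ\sim\cN(-\tau/2,\tau)$. The function $g$ decreases in~$|y|$, because
$z\coth z$ increases for $z>0$. Hence $|y_j|$ is stochastically smaller
than~$|y_j^\circ|$. Replacing the $y_j$ one at a time by independent
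$y_j^\circ$ can therefore only lower the acceptance probability, and
$A(\mu,P)\ge\Apen(\mu,k\tau)$. Finally, $k\tau\le s^2/n$. The function
$\Apen(\mu,v)$ is nonincreasing in~$v$, as one sees by adding an independent
$\cN(-v'/2,v')$ variable and applying Jensen's inequality.
\end{proof}

By the ordering of \citet{peskun1973}, the resulting chain has asymptotic
variances no larger than those of the known-variance penalty chain.

\paragraph{Sampling around the Gaussian free energy.}
If the noise is known to be Gaussian, the exponent in \eqref{eq:penalty} can be
reproduced exactly in law, at an extra cost that does not grow with~$n$.

\begin{theorem}\label{thm:emulate}
Let $n\ge S$. There is a procedure which, for every $\mu$ and every
$P\in\cG_S$, returns $Z\sim\cN(\mu-s^2/(2n),\,s^2/n)$ using at most
$n+1800\lceil S\rceil$ samples on average.
\end{theorem}

\begin{proof}
Two samples give $\xi=(X_1-X_2)/(\sqrt2S)\sim\cN(0,b)$, where $b=s^2/S^2\le1$.
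Draw $y=2\xi$. For fresh copies $\xi_1,\xi_2$, the event
$\xi_1^2+\xi_2^2>3y^2/4$ has conditional probability $p=\exp(-3y^2/(8b))$. With
$\kappa=e^{-y}/4$ we have $\kappa p\le e^{2/3}/4<\frac12$. By (H), we can keep
$y$ with probability~$\kappa p$. The kept value has sub-probability density
\[
  \frac{e^{-y^2/(8b)}}{\sqrt{8\pi b}}\,\kappa p
  =\frac{e^{b/2}}8\cdot\frac{e^{-(y+b)^2/(2b)}}{\sqrt{2\pi b}}.
\]
So on average at most eight attempts produce an $\cN(-b,b)$ variable. Since
$\E\kappa\le e^2/4$, an attempt uses on average at most
$2+4\cdot19\,(1+e^2/4)<220$ samples.

Generate $k=\lceil S\rceil\le n$ such variables. Add $S^2/(2nk)$ times their sum
to the mean of $n+k$ fresh samples. The result is Gaussian with mean
$\mu-s^2/(2n)$ and variance $\lambda s^2$, where
\[
  \lambda=\frac1{n+k}+\frac{S^2}{4n^2k}
  \le\frac1{n+k}+\frac{k}{n(n+k)}=\frac1n.
\]
Adding $S\sqrt{1/n-\lambda}$ times a fresh copy of $\xi$ gives~$Z$. The expected
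cost is at most $n+k+1760k+2$.
\end{proof}

\paragraph{Nonnegative unbiased estimators.}
Run the rule of Theorem~\ref{thm:main} repeatedly, and count the acceptances
before the first rejection. The count is nonnegative and has mean
$\sigma(\mu)/\sigma(-\mu)=e^\mu$. It takes $1+e^\mu$ runs on average.
\citet{jacob2015} proved that no such estimator exists for arbitrary real-valued
noise, and their positive results assume that the samples are bounded on at
least one side. Here the noise may be unbounded on both sides.

\paragraph{Practical considerations.}
The acceptance probability in Theorem~\ref{thm:main} does not depend on $P$
or~$S$. Both may therefore vary freely between moves, including between a move
and its reverse. The rules of this section, like the penalty method, need the
same noise law and parameters in the two directions.

Symmetry is automatic when each $X_i$ is the difference of two energy
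evaluations with independent, identically distributed errors. When $s\ge1$, any
valid bound $S\le s^2$ leaves the cost at order~$s^2$, which is needed even if
the variance is known.

\section{Discussion}\label{sec:discussion}

\paragraph{Summary of contributions.}
We determined when detailed balance can hold exactly under Gaussian noise of
unknown variance, and at what order of cost. The answer requires a bound on the
variance and an unbounded stopping time. The same construction works for
symmetric noise of unknown shape, and the admissible tail bounds are exactly
those with exponential decay. For fixed $S$ and growing~$n$, matching the
penalty method without its knowledge of the variance costs nothing to leading
order.

\paragraph{Limitations.}
We did not optimize the constants, and we report no experiments. The constant
obtained in Theorem~\ref{thm:main} exceeds $10^9$, and
Theorem~\ref{thm:dominate} inherits it in its lower-order terms. These rules
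would need substantial tuning before practical use. The overheads in
Theorems~\ref{thm:dominate} and~\ref{thm:emulate} are upper bounds only. On
$\cS_S$ the term $s^2$ is shown to be necessary at Gaussian laws, and particular
non-Gaussian laws may be cheaper. Our lower bounds concern acceptance rules that
use fresh samples for each move, and do not cover chains that carry information
between moves. Exact real arithmetic is assumed throughout.

\paragraph{Conclusions.}
Estimating the variance and inserting it into the penalty leaves a bias at every
fixed sample size. The reflection argument avoids this step: the unknown noise
enters acceptance and rejection through the same factor, which then cancels.

\end{document}
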